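# Diffusion-Aware Edge Addition: Approximating the Linear Threshold Deficit within a Polylogarithmic Factor and a Small Additive Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which $k$ links should be built so that a network spreads information almost as well as it would with every available link? Khalil, Dilkina and Song proved that influence in the *linear threshold model* is supermodular in the set of added edges. From this they derived a guarantee for the *deficit*, the influence lost through the links left unbuilt. Their factor depends on curvature and can be infinite, while generic methods give a factor polynomial in the network size. We obtain a *polylogarithmic* factor. For every influence graph on $n$ nodes and every choice of sources, candidate edges and budget, a randomized algorithm adds exactly $k$ edges and has deficit at most $\mathrm{polylog}(n/\delta)\cdot\mathrm{OPT}+\delta$. Its expected running time is polynomial in the input size and $1/\delta$. On acyclic graphs, a deterministic algorithm achieves the factor $O(\log^2 n)$ with no additive error. Under the Small-Set Expansion Hypothesis, every constant factor is NP-hard, even on acyclic graphs.

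**Keywords:** diffusion networks; edge addition; Markov chains; approximation

## 1. INTRODUCTION

The operator of a network can often choose its links but not the places where cascades start. Khalil, Dilkina and Song [12] studied this situation under the linear threshold (LT) model [11]. Their main result is that influence is supermodular in the set of deleted or added edges, and they drew an approximation guarantee from it in each case. For deletion, the factor is a constant. For addition, their guarantee [12, Lemma 9] concerns the following problem.

> **Edge addition problem:** Given sources and candidate edges, add $k$ candidates so as to minimize the *deficit*, that is, the influence with all candidates present minus the influence achieved.

Apart from estimation error, their factor is $1/(1-\kappa)$, where $\kappa$ is the curvature of the deficit as a function of the omitted edges. We have $\kappa=1$ as soon as a useful candidate can be reached only through another one. For example, take source $a$, budget $k=2$, candidates $(a,u),(u,v)$ of weight $1$, and candidates $(a,b),(a,b')$ of small weight $p$. Ranking edges by their individual gains, as in [12], gives deficit $1+p$, whereas the optimum is $2p$.

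**Related work.** Let $m$ be the number of edges and $r$ the number of omitted candidates. The problem is a case of monotone submodular minimization with a cardinality constraint. Iyer et al. [10] give the factor $r/(1+(r-1)(1-\kappa))$, which equals $r$ at $\kappa=1$. Svitkina and Fleischer [15] show that polynomially many value queries cannot achieve a factor $o(\sqrt{m/\log m})$, so supermodularity alone cannot lead to a polylogarithmic factor.

The deficit is also a coverage function over paths [8]. One can therefore run the Minimum $k$-Union algorithm of Chlamtáč, Dinitz and Makarychev [7] on sampled paths. This gives the factor $O(m^{1/4+\epsilon})$ for any fixed $\epsilon>0$, up to sampling error. To our knowledge, it is the best worst-case factor previously available, even on acyclic graphs. For general set systems, the exponent $1/4$ is conjecturally optimal [7]. Constant factors are known for the gain in influence when new edges must be incident to the sources [6].

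**Our contributions.** We use structure of the LT model that supermodularity does not capture, and prove three results.

- **All networks (Theorem 8).** For any $\delta\in(0,1]$, a randomized algorithm achieves deficit $O(\log^{37}(n/\delta))\cdot\mathrm{OPT}+\delta$ with probability at least $9/10$. It runs in expected time polynomial in the input size and $1/\delta$.
- **Acyclic networks (Theorem 5).** A deterministic polynomial-time algorithm achieves the factor $H_r^2/2+1$, where $H_r=\sum_{i\le r}1/i$.
- **Hardness (Theorem 9).** Under the Small-Set Expansion Hypothesis, every constant factor is NP-hard, even for acyclic networks with one source.

The first guarantee is purely multiplicative and polylogarithmic in $n$ whenever $\mathrm{OPT}\ge n^{-O(1)}$. We have not optimized the exponent $37$. As in [12], the guarantees concern the deficit and not the gain. Our algorithms do not run in linear time.

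The proof has three steps. Cheap sets of edges are easy to find when diffusion paths come from a Markov chain. In a general network they do not, but a sample of them splits into logarithmically many classes that each behave like a chain. Finally, one random ordering of the edges serves all classes at once.

Several tools are borrowed. The Martin kernel and its first-entrance identity come from Benjamini, Pemantle and Peres [2]. Sweeping level sets of random-walk kernels is standard in local partitioning [1]. We also use reverse sampling [4], an exponential supermartingale of Bercu and Touati [3], and correlated sampling [9, 13]. Ordering a network by hash labels appears in graph compression [5].

## 2. LINEAR THRESHOLD MODEL

### 2.1 Cascades and the Deficit

An influence graph $G=(V,E,w)$ has $n\ge2$ nodes, $m\le n^2$ directed edges, and nonnegative rational weights with $\sum_u w(u,v)\le1$ for each $v$. Each node draws an independent uniform threshold in $[0,1]$. It becomes active once the weight from its active in-neighbors reaches that threshold. The influence $\sigma(a,G)$ is the expected final number of active nodes when the cascade starts at $a$.

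We are given sources $A\subseteq V$, candidates $C\subseteq E$ and a budget $k<|C|$. The existing network is $G'=G\setminus C$. The deficit of $S\subseteq C$ is
$$g(S)=\sum_{a\in A}\big(\sigma(a,G)-\sigma(a,G'\cup S)\big),$$
and $\mathrm{OPT}=\min_{|S|=k}g(S)$. Put $r=|C|-k$.

### 2.2 Live-Edge Path Representation

Let every node $v$ independently keep at most one incoming edge, choosing $(u,v)$ with probability $w(u,v)$. Then $\sigma(a,G)$ is the expected number of nodes reachable from $a$ [11]. A simple path $P$ is kept with probability $w(P)=\prod_{x\in P}w(x)$, and at most one simple path from $a$ to any node is kept.

Let $\mathcal P$ be the set of simple paths of positive weight, with at least one edge, that start at a source. As in [8], it follows that
$$g(S)=h(C\setminus S),\qquad h(R):=\sum_{P\in\mathcal P:\ P\cap R\ne\emptyset}w(P).$$
The function $h$ is monotone and subadditive. Our task is to minimize $h(R)$ over sets $R\subseteq C$ of size $r$.

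## 3. SPACE OF DIFFUSION PATHS

This section states four properties on which the analysis rests. Their proofs are in the appendix.

A *chain* $M$ is a Markov chain on the state space $E$, together with a start state $\circ$ and an absorbing state $\dagger$ that is reached almost surely from every state. A *run* is the sequence of edges visited. We write $M(P)$ for the probability that the run equals $P$, and $F_M(R)$ for the probability that it meets $R$.

**The reference chain.** The chain $\nu$ starts at a uniformly random node. From node $v$ it traverses $(u,v)$ backwards with probability $(1-1/n)w(u,v)$, and with the remaining probability it ends. List the edges of each $P\in\mathcal P$ backwards as well. Since $|P|\le n-1$,
$$\nu(P)\ \ge\ \tfrac1n\left(1-\tfrac1n\right)^{n-1}w(P)\,\tfrac1n\ \ge\ \frac{w(P)}{3n^2}=:\rho(P).\tag{1}$$
Let $\pi(x)\le n$ be the expected number of visits of $\nu$ to the edge $x$.

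**The sample.** Fix a large absolute constant $c_0$, and set
$$L=\lceil c_0\log_2(n/\delta)\rceil,\qquad \varepsilon=2^{-L},\qquad N=(n/\varepsilon)^6 .$$
Constants hidden in bounds that are stated in terms of $L$ do not depend on $c_0$. Draw $N$ runs of $\nu$. Accept a run $P\in\mathcal P$ with probability $\rho(P)/\nu(P)$, and reject all other runs. Let $\mathcal S$ be the multiset of accepted paths, and put
$$f(R)=\tfrac1N\,|\{P\in\mathcal S:P\cap R\neq\emptyset\}|.$$

The chain $M_{\mathcal K}$ *fitted* to a nonempty multiset $\mathcal K$ of paths uses the empirical transition frequencies of $\mathcal K$, including transitions from $\circ$ and to $\dagger$. Unused states go to $\dagger$. Let $\mathcal M$ be the set of all chains fitted to at most $N$ paths of $\mathcal P$. Each transition count is at most $N$, so $|\mathcal M|\le(N+1)^{(m+1)^2}$.

The proofs define certain *exceptional sets* of paths. These do not depend on the sample, and each has $\rho$-mass at most $\varepsilon$. There are at most $(m+1)^m$ of them in Theorem 6 and at most $2^{m+1}|\mathcal M|$ in Proposition 2. The sample is *good* if:

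- **(S1)** $|f(R)-h(R)/(3n^2)|\le\varepsilon$ for all $R\subseteq E$;
- **(S2)** each exceptional set contains at most $2\varepsilon N$ paths of $\mathcal S$;
- **(S3)** $\sum_{P\in\mathcal S}\max\{0,\ln(\varepsilon M(P)/\rho(P))\}\le2\varepsilon N$ for all $M\in\mathcal M$.

By Hoeffding's inequality, each condition in (S1) and (S2) fails with probability at most $2e^{-2\varepsilon^2N}$. In (S3), the exponential of one trial's contribution has mean at most $1+\varepsilon\sum_PM(P)\le1+\varepsilon$. By Markov's inequality, each such condition fails with probability at most $e^{-\varepsilon N}$. There are $\exp(O(n^4L))$ conditions in all, so the sample is good with probability at least $0.95$. Statements about $\mathcal S$ below assume a good sample.

### 3.1 Cheap Sets of a Chain

The first property solves the ratio version of our problem for a single chain.

**PROPOSITION 1.** *Given a chain $M$, a nonempty $X\subseteq E$ and an integer $j\ge1$, one can find in polynomial time a nonempty $U\subseteq X$ with $|U|\le j$ such that*
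$$\frac{F_M(U)}{|U|}\le H_j\,\frac{F_M(R)}{|R|}\qquad\text{for every nonempty }R\subseteq X\text{ with }|R|\le j .$$

### 3.2 Markov Decomposition

A simple path must avoid its own past, so $\rho$ need not be Markov. The second property replaces the sample by a few chains.

**PROPOSITION 2.** *In time polynomial in $N$ and the input size, one can partition $\mathcal S$ into classes $\mathcal K_1,\dots,\mathcal K_q$, with $q\le L$, and a remainder of at most $\varepsilon N$ paths, so that the following holds. Put $M_i=M_{\mathcal K_i}$ and*
$$f_i(R)=\tfrac1N|\{P\in\mathcal K_i:P\cap R\ne\emptyset\}|,\qquad F_i(R)=\tfrac{|\mathcal K_i|}{N}F_{M_i}(R).$$
*Then, for all $i$ and all $R\subseteq E$,*
$$F_i(R)\le12L\,f_i(R)+2n\varepsilon,\qquad f_i(R)\le128L\,F_i(R)+2\varepsilon .$$

### 3.3 Kernel Smoothness

Call a nonempty $W\subseteq E$ *balanced* if $\pi$ is positive on $W$ and varies there by a factor of at most $2$. Fix such a set. The *trace* of a run or path is the subsequence of its edges that lie in $W$. The trace of $\nu$ is a Markov chain, with a substochastic transition matrix $Q$ on $W$. Counting visits gives $\sum_{x\in W}\pi(x)Q^i(x,y)\le\pi(y)$, so every column of $Q^i$ sums to at most $2$.

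The set of *scales* is $T=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, and $|T|\le L$. For $s\in T$ and $x,y\in W$, define
$$\varphi_s(x,y)=\frac1s\sum_{i\ge0}\Big(1-\frac1s\Big)^iQ^i(x,y),\qquad\text{so that}\qquad\sum_{x\in W}\varphi_s(x,y)\le2.\tag{2}$$
Put the remaining mass of $\varphi_s(x,\cdot)$ on $\dagger$, making it a distribution on $W\cup\{\dagger\}$. The quantities $\pi$, $Q$ and $\varphi_s$ are computed by solving linear systems. Set
$$\eta=\frac1{48L^3},\qquad\gamma=\frac{\eta}{12L^2}=\Theta(L^{-5}),\qquad d=\Big\lceil\frac{4L}\gamma\Big\rceil,\qquad\xi=\frac1{dL}=\Theta(L^{-7}).$$

A nonempty set $U\subseteq W$ is *$s$-smooth* if, for every scale $s'\ge s$,
$$\sum_{y\in W\cup\{\dagger\}}\max_{x\in U}\varphi_{s'}(x,y)\ \le\ (1+\xi)\sum_{y\in W\cup\{\dagger\}}\min_{x\in U}\varphi_{s'}(x,y).\tag{3}$$
The third property says that the kernels change slowly along the trace.

**PROPOSITION 3.** *Start the trace at any edge of $W$, and let $s\in T$. With probability at least $1-\varepsilon^3$, its first $s$ states (or all its states, if fewer) can be cut into $O(L^{17})$ consecutive $s$-smooth pieces.*

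### 3.4 Kernel Concentration

Let $\Pi$ be a partition of $W$, whose parts we call *colors*. For $c\in T$ and $x\in W$, let $\tau_c(x)$ be the largest $t\in T$ for which the following event has probability at least $1/2$: the trace started at $x$ has at least $t$ states, and its first $t$ states show at most $c$ colors. The value $t=1$ always qualifies.

The fourth property says that a trace which sees few colors has a concentrated kernel at some scale.

**PROPOSITION 4.** *Suppose that each color has at most $j$ edges. Let $c,t\in T$ satisfy $D:=\eta t/c\ge1$. For all but at most $24\eta|W|$ of the edges $x$ with $\tau_c(x)=t$, there are a scale $s\in[D/L,\,t]$ and a set $Y\subseteq W$ such that*
$$|Y|\le2jsL/D\qquad\text{and}\qquad\varphi_s(x,Y)\ge\gamma .$$

## 4. NETWORK OPTIMIZATION

We first settle acyclic networks, which need only Proposition 1. We then prove the ordering theorem used for general networks.

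### 4.1 Acyclic Networks

**THEOREM 5.** *If $G$ is acyclic, a deterministic polynomial-time algorithm finds $S\subseteq C$ with $|S|=k$ and $g(S)\le(H_r^2/2+1)\,\mathrm{OPT}$.*

PROOF. Write $\sigma(v)=\sigma(v,G)$. Every walk is simple, so $\sigma(v)=1+\sum_uw(v,u)\sigma(u)$, and these values are computable exactly. Let $Z=\sum_{a\in A}\sigma(a)$.

Define a chain $M$ that starts at $a\in A$ with probability $\sigma(a)/Z$. From $v$ it traverses $(v,u)$ with probability $w(v,u)\sigma(u)/\sigma(v)$ and ends with probability $1/\sigma(v)$. The factors telescope, so it follows each $P\in\mathcal P$, in the forward direction, with probability $w(P)/Z$. Hence $h=Z\,F_M$.

Start with $\widehat R=\emptyset$. While $j=r-|\widehat R|$ is positive, apply Proposition 1 to $X=C\setminus\widehat R$ and add the resulting set $U$ to $\widehat R$. The set $X$ contains at least $j$ edges of an optimal omitted set, so $h(U)\le|U|(H_j/j)\mathrm{OPT}$. Since $H_j/j$ is nonincreasing and $h$ is subadditive,
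$$h(\widehat R)\le\mathrm{OPT}\sum_{j=1}^r\frac{H_j}j=\frac{\mathrm{OPT}}2\Big(H_r^2+\sum_{j=1}^r\frac1{j^2}\Big)\le\Big(\frac{H_r^2}2+1\Big)\mathrm{OPT}.$$
Return $S=C\setminus\widehat R$. □

### 4.2 One Ordering for All Classes

Sets that are cheap for one class of Proposition 2 need not be cheap for another. However, (1) ties all classes to the same chain $\nu$. We use this to build one partition that competes with a separate partition for each class.

Let $W$ be balanced. A *hash at scale $s$* draws independent uniform points $(y_1,u_1),(y_2,u_2),\dots$ from $(W\cup\{\dagger\})\times[0,1]$. It gives $x\in W$ the label
$$\min\{i:u_i\le\varphi_s(x,y_i)\}.$$
Draw $d$ independent hashes at each scale. Sort $W$ lexicographically by labels, with larger scales first. An *$s$-cell* is a maximal set of edges that share all labels at scales at least $s$. Every cell is an interval of the ordering. Finally, cut the ordering into consecutive *blocks* of $j$ edges, the last of which may be smaller.

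**THEOREM 6.** *Assume a good sample. Let $W$ be balanced, and let $\Pi_1,\dots,\Pi_q$ be any partitions of $W$ into parts of size at most $j$. With probability at least $1/2$ over the hashes, some block has a nonempty subset $U$ with*
$$\frac{f(U)}{|U|}\le\frac{O(L^{29})}{|W|}\sum_{i=1}^q\sum_{B\in\Pi_i}f_i(B)+O(Ln\varepsilon).$$

PROOF. *Smooth sets meet few cells.* Consider an $s$-smooth set and one hash at a scale $s'\ge s$. Each label used on the set is the index of a point under the upper envelope in (3). That point comes no later than the first point under the lower envelope. The number of such points is geometric, with mean at most $1+\xi$. The hashes are independent, so the set meets at most $(1+\xi)^{dL}\le e$ $s$-cells in expectation.

*Concentrated kernels give small cells.* Suppose $\varphi_s(x,Y)\ge\gamma$ with $Y\subseteq W$. In one hash, the point $(y,u)$ that labels $x$ is uniform under the graph of $\varphi_s(x,\cdot)$. With probability at least $\gamma/2$, it has $y\in Y$ and $u\ge\gamma/(2|Y|)$. In that case every $x'$ with the same label has $\varphi_s(x',y)\ge\gamma/(2|Y|)$. By (2), there are at most $4|Y|/\gamma$ such edges.

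All $d$ hashes fail to do this with probability at most $e^{-2L}$. Take a union bound over $x$ and $s$, using a smallest $Y$ for each pair. With probability at least $3/4$, we obtain the event
$$\mathcal G:\quad\text{whenever }Y\subseteq W\text{ and }\varphi_s(x,Y)\ge\gamma,\text{ the }s\text{-cell of }x\text{ has at most }4|Y|/\gamma\text{ edges.}$$

*Most paths are typical.* A *stretch* is a sequence of consecutive states of a trace. Call $P\in\mathcal P$ *typical* for $(W,\Pi)$ if its trace satisfies both of the following.

(a) For each $s\in T$, every stretch of at most $s$ states can be cut into $O(L^{17})$ $s$-smooth pieces, with the bound of Proposition 3.

(b) For all $c,t\in T$, if the trace shows at most $c$ colors, then its visits to $\{x:\tau_c(x)=t\}$ are covered by $3L$ stretches of at most $2t$ states.

A path has fewer than $n$ edges. By Proposition 3, the paths violating (a) therefore have $\nu$-mass at most $nL\varepsilon^3$.

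For (b), start each stretch at the first visit not yet covered, which is a stopping time. If $t=\max T$, one stretch suffices. Otherwise, every stretch except the last has $2t$ states and at most $c$ colors. By the maximality of $\tau_c$, this has conditional probability below $1/2$ each time. So the paths violating (b) have $\nu$-mass at most $L^2\varepsilon^3$.

By (1), the atypical paths have $\rho$-mass at most $\varepsilon$. They form the exceptional set of $(W,\Pi)$, and there are at most $(m+1)^m$ such pairs. By (S2), at most $2\varepsilon N$ paths of $\mathcal K_i$ are atypical for $(W,\Pi_i)$. This holds even if $W$ and $\Pi_i$ were chosen using the sample.

*Typical paths meet few blocks.* Remove from $W$ the edges excluded by Proposition 4, for every triple $(\Pi_i,c,t)$ with $\eta t/c\ge1$. At most $L^3\cdot24\eta|W|=|W|/2$ edges are removed. Call the remaining set $W^\circ$.

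Let $P\in\mathcal K_i$ be typical for $(W,\Pi_i)$ and show $c_P\ge1$ colors. Choose $c\in T$ with $c_P\le c<2c_P$. Fix $t\in T$, put $D=\eta t/c$, and consider the edges $x\in P\cap W^\circ$ with $\tau_c(x)=t$.

If $D<1$, then by (b) there are at most $6Lt\le6Lc/\eta=O(L^4c)$ of them.

If $D\ge1$, each such $x$ has a scale $s\in[D/L,t]$ from Proposition 4. On $\mathcal G$, its $s$-cell is an interval of at most $8jsL/(\gamma D)$ edges. The number of blocks that this cell meets is at most
$$2+\frac{8sL}{\gamma D}\le\frac{10sL}{\gamma D}.$$
For fixed $s$, the stretches in (b) split into at most $6Lt/s$ stretches of at most $s$ states. By (a) and the first step, these meet $O(L^{18}t/s)$ $s$-cells in expectation. The pair $(t,s)$ thus contributes at most
$$O\Big(\frac{L^{18}t}{s}\cdot\frac{sL}{\gamma D}\Big)=O\Big(\frac{L^{19}c}{\gamma\eta}\Big)=O(L^{27}c)$$
blocks in expectation, counting only outcomes in $\mathcal G$. Summing over $t$ and $s$ gives $O(L^{29}c_P)$ blocks for $P\cap W^\circ$.

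*Averaging.* We have $\frac1N\sum_{P\in\mathcal K_i}c_P=\sum_{B\in\Pi_i}f_i(B)$. The atypical paths and the remainder number at most $(2L+1)\varepsilon N$, and each meets at most $n$ blocks. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{\text{blocks }I}f(I\cap W^\circ)\Big]\le O(L^{29})\sum_i\sum_{B\in\Pi_i}f_i(B)+(2L+1)n\varepsilon .$$
With probability at least $1/2$, the event $\mathcal G$ holds and the sum over blocks is at most four times the right side. The sets $I\cap W^\circ$ have total size at least $|W|/2$, so one of them has the claimed ratio. □

## 5. APPROXIMATION ALGORITHM

Theorem 6 needs a set $W$ that every class can partition cheaply, whereas an optimal solution supplies only one cheap set. We find a suitable $W$ by pruning, and then accumulate cheap sets as in Theorem 5.

### 5.1 Finding One Cheap Set

We use one external algorithm [7, Lemma 2.1]: given a bipartite graph, a nonempty set of left vertices minimizing the number of neighbors per vertex can be found exactly in polynomial time. Applied to the incidences between the edges of a block and the paths of $\mathcal S$, it minimizes $f(U)/|U|$ within the block.

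**Algorithm 1: CHEAPSET**

**Input:** $X\subseteq C$, an integer $1\le j\le|X|$, and the classes of Proposition 2

**Output:** a nonempty $U\subseteq X$ with $|U|\le j$

1. If some $x\in X$ has $\pi(x)\le\varepsilon$, return $\{x\}$.
2. Split $X$ into at most $2L$ balanced sets, according to the dyadic range of $\pi$.
3. For each of these sets $W_0$ and each $\lambda\in\{2^in\varepsilon:0\le i\le L\}$, put $W=W_0$ and do the following.
   - **(a)** For each class $i$, put $Z_i=W$. While $Z_i\neq\emptyset$ and Proposition 1, applied to $(M_i,Z_i,j)$, returns a set $B$ with $F_i(B)\le48L^5\lambda|B|$, remove $B$ from $Z_i$.
   - **(b)** Delete $\bigcup_iZ_i$ from $W$. If this deletes more than half of $W$, go back to (a).
   - **(c)** If $W\ne\emptyset$, draw $L$ independent orderings of $W$ as in Section 4.2. In every block, record a nonempty subset minimizing $f(U)/|U|$.
4. Return the recorded set of least ratio, or any single edge of $X$ if none was recorded.

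**LEMMA 7.** *Assume a good sample, and let $\lambda^*=\min\{f(R)/j:R\subseteq X,\ |R|=j\}$. With probability at least $1-\varepsilon$, the output of* CHEAPSET *satisfies $f(U)\le O(L^{36})(\lambda^*+n\varepsilon)|U|$.*

PROOF. If step 1 returns $\{x\}$, then $f(\{x\})\le\pi(x)+\varepsilon\le2\varepsilon$ by (1) and (S1).

Otherwise $\pi$ lies in $(\varepsilon,n]$ on $X$, so step 2 is possible. Let $R$ attain $\lambda^*$. Consider an iteration in which $R_0=R\cap W_0$ has at least $j/(2L)$ edges and
$$\lambda^*+n\varepsilon\le\lambda\le2(\lambda^*+n\varepsilon).$$
By Proposition 2, every class satisfies $F_i(R_0)\le12Lf(R)+2n\varepsilon\le12L\lambda j$.

We claim that $W$ never becomes empty. Suppose step (a) stops with $R_0\cap Z_i\ne\emptyset$. Proposition 1 and $H_j\le L$ then give
$$48L^5\lambda<L\cdot\frac{12L\lambda j}{|R_0\cap Z_i|},\qquad\text{so}\qquad|R_0\cap Z_i|<\frac j{4L^3}.$$
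There are at most $L$ classes. There are also at most $L$ rounds, because each repeated round halves $W$. So at most $j/(4L)$ edges of $R_0$ are ever deleted, which proves the claim.

Let $W$ be the final set. The last round started with at most $2|W|$ edges. The sets $B$ removed from $Z_i$ in that round cover $W$, and so induce a partition $\Pi_i$ of $W$ into parts of size at most $j$. By monotonicity and Proposition 2,
$$\sum_{B\in\Pi_i}f_i(B)\le(128L\cdot48L^5\lambda+2\varepsilon)\cdot2|W|=O(L^6\lambda)|W|.$$
Sum over the classes and apply Theorem 6. With probability at least $1/2$, an ordering yields a set of ratio $O(L^{36}\lambda)$. All $L$ orderings fail with probability at most $\varepsilon$. □

### 5.2 Edge Addition

**Overall Algorithm:** Draw the sample and compute the classes of Proposition 2. Start with $\widehat R=\emptyset$. While $|\widehat R|<r$, add the output of CHEAPSET$(C\setminus\widehat R,\ r-|\widehat R|)$ to $\widehat R$. Return $\widehat S=C\setminus\widehat R$.

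**THEOREM 8.** *For every LT influence graph, source set, candidate set, budget $k$ and $\delta\in(0,1]$, the algorithm returns exactly $k$ candidates in expected time polynomial in the input size and $1/\delta$. With probability at least $9/10$,*
$$g(\widehat S)\le O\big(\log^{37}(n/\delta)\big)\cdot\mathrm{OPT}+\delta .$$

PROOF. We have $N=\mathrm{poly}(n/\delta)$, and there are at most $m$ calls to CHEAPSET. Each call solves polynomially many linear systems and ratio problems. A hash labels a given edge after $|W|+1$ points in expectation. This gives the running time.

With probability at least $0.95-m\varepsilon\ge0.9$, the sample is good and every call satisfies Lemma 7. Let $R^*$ be an optimal omitted set. When $j$ edges remain to be chosen, $C\setminus\widehat R$ contains at least $j$ edges of $R^*$, so $\lambda^*\le f(R^*)/j$. Summing over the calls,
$$f(\widehat R)\le O(L^{36})\big(H_rf(R^*)+mn\varepsilon\big).$$
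Applying (S1) to $\widehat R$ and $R^*$ gives
$$h(\widehat R)\le O(L^{37})\big(\mathrm{OPT}+n^52^{-L}\big).$$
For large enough $c_0$, the additive term is at most $\delta$. □

## 6. HARDNESS

The *expansion* of a vertex set in a regular graph is the probability that a random step from a uniform vertex of the set leaves it. The Small-Set Expansion Hypothesis [14] asserts that for every $\eta_0>0$ there is $\mu>0$ such that the following cases are NP-hard to distinguish, for a regular graph on $n_0$ vertices.

- **Yes:** some set of $\mu n_0$ vertices has expansion at most $\eta_0$.
- **No:** every set of $\mu n_0$ vertices has expansion at least $1-\eta_0$.

**THEOREM 9.** *Under this hypothesis, for every constant $c$ it is NP-hard to find $k$ candidates with deficit at most $c\cdot\mathrm{OPT}+1$, even when $G$ is acyclic and has one source.*

PROOF. Fix a large integer $t$, and put $\alpha=1/(2t^4)$ and $\eta_0=\alpha^2/(16t^5)$. Take an instance of degree $\Delta$ with $n_0$ large. For each vertex $v$ and each $i\le t$, create a candidate edge $(v_i,v_i')$ of weight $1$. The existing edges are:

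- $(a,v_1)$ of weight $1$, where $a$ is the source;
- $(u_i',v_{i+1})$ of weight $1/\Delta$, for adjacent $u,v$ and $i<t$;
- $(v_t',b)$ of weight $1/n_0$, where $b$ is a new node;
- edges of weight $1$ from $b$ to $n_0^2$ new leaves.

Choose $k$ so that $r=\mu n_0t$. An omitted set $R$ corresponds to vertex sets $R_1,\dots,R_t$ of total measure $\mu t$. Let $V_1,\dots,V_t$ be a stationary random walk, and let $p(R)=\Pr[\exists i:V_i\in R_i]$. Then $h(R)=n_0^2\,p(R)+O(n_0t)$.

In the Yes case, use the non-expanding set in every layer. This gives $p(R)\le\mu(1+\eta_0t)\le2\mu$.

Now consider the No case. For $z\ge1$, every set $U$ of measure at most $z\mu$ has $\Pr[V_1,V_2\in U]\le2z^2\eta_0\mu$. Indeed, either enlarge $U$ to measure $\mu$, or take a random subset of measure $\mu$, which retains each internal edge with probability at least $1/(2z^2)$.

Let $K$ be the walk operator, and take norms under the uniform distribution. The set $U=R_i\cup\{K\mathbf 1_{R_i}\ge\alpha\}$ has measure at most $2t\mu/\alpha$. Hence
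$$\|K\mathbf 1_{R_i}\|_2^2\le\alpha t\mu+\Pr[V_1,V_2\in U]\le\alpha t\mu+8t^2\eta_0\mu/\alpha^2=\mu/t^3 .$$
Since $K$ is a contraction, Cauchy–Schwarz gives $\Pr[V_i\in R_i,\,V_{i'}\in R_{i'}]\le\mu/t$ for $i<i'$. By inclusion–exclusion, $p(R)\ge\mu t-\binom t2\mu/t\ge\mu t/2$.

The two cases are thus separated by a factor of $t/4-o(1)$, and an additive error of $1$ is negligible. Taking $t>4c$ completes the proof. □

## APPENDIX

**Proof of Prop. 1.** Write $F=F_M$. If some $x\in X$ has $F(\{x\})=0$, return $\{x\}$. Otherwise define the Martin kernel
$$\Gamma(v,x)=\frac{\Pr_v[\text{visit }x]}{F(\{x\})}\qquad(v,x\in X),$$
where visits include time zero. For each $v$, sort $X$ by decreasing $\Gamma(v,\cdot)$. Among all nonempty prefixes of length at most $j$, return one minimizing $F(U)/|U|$. All these probabilities are solutions of linear systems.

For $x\in U\subseteq X$, let $\ell_U(x)$ be the probability, starting at $x$, that the last visit to $U$ is at state $x$. Decomposing by the last visit gives
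$$1\ge\Pr\nolimits_v[\text{visit }U]=\sum_{x\in U}\Gamma(v,x)F(\{x\})\ell_U(x)\ge F(U)\min_{x\in U}\Gamma(v,x).\tag{4}$$

Now fix $R$. Let $a_v$ be the probability that the run first enters $R$ at $v$. Then $\sum_{v\in R}a_v=F(R)$ and, as in [2], $\sum_{v\in R}a_v\Gamma(v,x)=1$ for every $x\in R$. Summing over $x$ shows that some $v\in R$ has $\sum_{x\in R}\Gamma(v,x)\ge|R|/F(R)$.

Let $\theta_1\ge\theta_2\ge\cdots$ be the values of $\Gamma(v,\cdot)$ on $X$. The first $|R|$ of them sum to at least $|R|/F(R)$. So some $i\le|R|$ has $i\theta_i\ge|R|/(H_jF(R))$. By (4), the prefix $U$ of length $i$ satisfies $F(U)/|U|\le1/(i\theta_i)\le H_jF(R)/|R|$. □

**Proof of Prop. 2.** We use two facts about a fitted chain. First, $M_{\mathcal K}$ maximizes $\sum_{P\in\mathcal K}\ln M(P)$ over all chains $M$.

Second, the average visit counts in $\mathcal K$ satisfy the linear equations for the expected visit counts of $M_{\mathcal K}$. The chain is absorbing, so these equations have a unique solution. The transition counts then agree as well. Thus any function $a$ that is a sum over transitions satisfies
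$$\sum_{P\in\mathcal K}a(P)=|\mathcal K|\;\mathbb E_{M_{\mathcal K}}[a(\text{run})].\tag{5}$$

*Building the classes.* Call $\mathcal K$ *regular* if $M_{\mathcal K}(P)\ge\varepsilon^3\rho(P)$ for all $P\in\mathcal K$. Start from a pool $\mathcal K\subseteq\mathcal S$ of $N_0>\varepsilon N$ paths. Repeatedly delete a violating path and refit the chain, until no violating path is left. Consider the potential
$$\Phi(\mathcal K)=\sum_{P\in\mathcal K}\ln\frac{M_{\mathcal K}(P)}{\rho(P)},\qquad\Phi(\emptyset)=0 .$$
Initially $\Phi\ge0$, by (1) and maximality of the likelihood. Each deletion raises $\Phi$ by more than $3\ln(1/\varepsilon)$, and refitting cannot lower it. By (S3), at all times
$$\Phi\le N_0\ln(1/\varepsilon)+2\varepsilon N\le\tfrac32N_0\ln(1/\varepsilon).$$
So at most $N_0/2$ paths are deleted, and the survivors form a regular class.

Begin with the pool $\mathcal S$, and use the deleted paths as the next pool. Stop when at most $\varepsilon N$ paths remain, or after $L$ rounds. For a good sample the pool halves in each round, so the remainder has at most $\varepsilon N$ paths.

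*Transferring rare events.* Let $M\in\mathcal M$, and let $\mathcal E$ be a set of runs with $M(\mathcal E)\le\varepsilon^4$. Then
$$\{P\in\mathcal P\cap\mathcal E:M(P)\ge\varepsilon^3\rho(P)\}$$
has $\rho$-mass at most $\varepsilon$. We declare this set exceptional for the at most two events $\mathcal E$ defined below for each pair $(M,R)$. By (S2), a regular class with fitted chain $M$ has at most $2\varepsilon N$ paths in each of these events. Now fix $R$ and take $M=M_i$.

*First inequality.* For $x\in R$, let $b(x)$ be the probability that $M$, started at $x$, makes no later visit to $R$. Put $b(x)=0$ outside $R$, and let $b(\text{run})$ be the sum of $b$ over the states of the run. From any start, the mean of this sum is the probability of visiting $R$. The sum therefore reaches $2$ with probability at most $1/2$, and it is below $3$ when it first does so. Restarting at such times gives $\Pr[b(\text{run})\ge12L]\le2^{-4L}=\varepsilon^4$.

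On a path, $b$ is at most $n$, and it vanishes unless the path meets $R$. By (5),
$$NF_i(R)=\sum_{P\in\mathcal K_i}b(P)\le12L\cdot Nf_i(R)+2\varepsilon N\cdot n .$$

*Second inequality.* Let $z(x)=\Pr_x[\text{visit }R]$, so that $z(\circ)=F_M(R)$ and $z(\dagger)=0$. If $z(\circ)>1/2$, then $f_i(R)\le|\mathcal K_i|/N\le2F_i(R)$. Assume therefore that $z(\circ)\le1/2$.

Along the run, $z$ is a supermartingale $z_0,z_1,\dots$ with values in $[0,1]$. Let $\Delta_u=z_{u+1}-z_u$, and let $\mathbb E_u$ denote expectation given the run up to time $u$. Define
$$a(\text{run})=\sum_u\big(\Delta_u^2+\mathbb E_u\Delta_u^2\big),$$
which is a sum over transitions. We have $\Delta_u^2=z_{u+1}^2-z_u^2-2z_u\Delta_u$ and $-z_u\mathbb E_u\Delta_u\le-\mathbb E_u\Delta_u$. Telescoping gives $\mathbb E\sum_u\Delta_u^2\le2z(\circ)$, and hence $\mathbb E\,a(\text{run})\le4F_M(R)$.

For all real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. As in [3], it follows that for $\theta>0$ the process
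$$\exp\Big(\theta(z_v-z_0)-\frac{\theta^2}2\sum_{u<v}\big(\Delta_u^2+\mathbb E_u\Delta_u^2\big)\Big)$$
is a nonnegative supermartingale starting at $1$. Take $\theta=16L$. If the run meets $R$ and $a(\text{run})\le1/(32L)$, the process is at least $e^{8L-4L}$ at the first visit to $R$. This event therefore has probability at most $e^{-4L}\le\varepsilon^4$.

So all but $2\varepsilon N$ of the paths of $\mathcal K_i$ that meet $R$ have $a(P)>1/(32L)$. By (5),
$$Nf_i(R)\le32L\sum_{P\in\mathcal K_i}a(P)+2\varepsilon N\le128L\cdot NF_i(R)+2\varepsilon N.\qquad\square$$

**Proof of Prop. 3.** Write the trace as $x_0,x_1,\dots$, continued by $\dagger$ after it ends. Fix a scale $s'\ge s$. At each time, toss an independent coin with success probability $1/s'$, and let $\Omega$ be the state at the first success.

Let $\omega_i$ be the law of $\Omega$ given $x_0,\dots,x_i$ and the coins tossed before time $i$. This is a martingale of probability vectors. It equals $\varphi_{s'}(x_i,\cdot)$ if $x_i\ne\dagger$ and no earlier coin has succeeded.

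Put $\zeta=\xi/10$. Define a lazy copy $\tilde\omega_i$, for $0\le i<s$, starting from $\tilde\omega_0=\omega_0$. Reset coordinate $y$ to $\omega_i(y)$ when $|\omega_i(y)-\tilde\omega_{i-1}(y)|>\zeta\tilde\omega_{i-1}(y)$, and leave it unchanged otherwise. Thus
$$(1-\zeta)\tilde\omega_i\le\omega_i\le(1+\zeta)\tilde\omega_i .$$

We bound the total $\ell_1$ movement of $\tilde\omega$. Let $\psi(a,b)=b\ln(b/a)-b+a\ge0$. A reset from $a$ to $b$ satisfies $\psi(a,b)\ge\zeta|b-a|/3$. This follows from convexity in $b$ and from $\psi(1,1\pm\zeta)\ge\zeta^2/3$. A coordinate of $\omega$ that reaches zero stays there, so no reset starts from zero.

Fix $y$. Sum $\psi$ over the successive values of $\omega(y)$ at time $0$, at its reset times, and at time $s-1$. By optional stopping, the expected sum telescopes to
$$\mathbb E[\omega_{s-1}(y)\ln\omega_{s-1}(y)]-\omega_0(y)\ln\omega_0(y)\le-\omega_0(y)\ln\omega_0(y).$$
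Summed over $y$, the right side is an entropy, which is at most $\ln(m+1)$. So the expected total movement of $\tilde\omega$ is at most $3\ln(m+1)/\zeta$.

Cut time greedily into pieces within which $\tilde\omega$ moves by at most $\zeta$ in total. The expected number of pieces is at most $1+3\ln(m+1)/\zeta^2=O(L^{15})$. Let $a\ge1/2$ be the mass of $\tilde\omega$ at the start of a piece. Over that piece,
$$\frac{\sum_y\max_i\omega_i(y)}{\sum_y\min_i\omega_i(y)}\le\frac{(1+\zeta)(a+\zeta)}{(1-\zeta)(a-\zeta)}\le1+10\zeta=1+\xi .$$

The first $s-1$ coins all fail with probability at least $1/e$, independently of the trace. Conditioning on this event shows that the first $s$ states can be cut into $O(L^{15})$ pieces in expectation, each satisfying (3) at scale $s'$. Take the union of the cut points over all scales $s'\ge s$. This gives at most $\Lambda=O(L^{16})$ $s$-smooth pieces in expectation, from any start. We take $\Lambda$ to be an integer.

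Singletons are smooth, and so are nonempty subsets of smooth sets. Greedy cutting therefore uses the fewest pieces, and its pieces begin at stopping times. From any start, it needs more than $2\Lambda$ pieces with probability at most $1/2$. By the strong Markov property, it needs more than $6L\Lambda$ pieces with probability at most $2^{-3L}=\varepsilon^3$. □

**Proof of Prop. 4.** Let $x_0,\dots,x_{\ell-1}$ be the trace of a full run of $\nu$, so that $\mathbb E\ell=\pi(W)$. Put $\beta=\eta/L$. For scales $s\le t/2$, call a time $u<\ell$:

- *calm* if $u+t\le\ell$ and $x_u,\dots,x_{u+t-1}$ show at most $c$ colors;
- *$s$-anchored* if the color of $x_u$ occurs at least $D/L$ times in $(u-2s,u-s]$;
- *$s$-dense* if at least $\beta s$ of the times in $[u,u+s)$ are $s$-anchored.

Anchored times exist only for scales $s\ge D/L$, so we consider only those scales.

We first show that on every run, all but $3\eta\ell$ calm times are $s$-dense for some $s$. Cover the calm times greedily by disjoint intervals $[u,u+t)$ with $u$ calm. There are at most $\ell/t$ such intervals. In each, all but $c\lceil D\rceil\le2cD$ times have at least $D$ earlier occurrences of their color within the interval. Grouping these occurrences by dyadic distance shows that such a time is $s$-anchored for some $s$. Hence at most $2cD\ell/t=2\eta\ell$ calm times are anchored at no scale.

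For fixed $s$, cover the times that are $s$-anchored but not $s$-dense greedily by intervals $[u,u+s)$ starting at such times. The starting points lie in $[s,\ell)$ and are at least $s$ apart, so there are at most $\ell/s$ intervals. Each contains fewer than $\beta s$ times that are $s$-anchored. Over all scales, this accounts for at most $L\beta\ell=\eta\ell$ further times, which gives the bound $3\eta\ell$.

Let $W_{\rm bad}$ be the set of edges with $\tau_c=t$ for which the conclusion fails. Condition on the trace up to time $u$, and suppose $x_u=x\in W_{\rm bad}$. Then $u$ is calm with probability at least $1/2$.

For a scale $s$, let $Y$ be the union of the colors that occur at least $D/L$ times in $(u-2s,u)$. This set is determined by the past, and $|Y|\le2jsL/D$. Since $x\in W_{\rm bad}$, we have $\varphi_s(x,Y)<\gamma$.

If $u'\in[u,u+s)$ is $s$-anchored, then $x_{u'}\in Y$, because $(u'-2s,u'-s]\subseteq(u-2s,u)$. The expected number of visits to $Y$ during $[u,u+s)$ is
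$$\sum_{i<s}Q^i(x,Y)\le e\,s\,\varphi_s(x,Y)<e\,s\gamma .$$
By Markov's inequality, $u$ is $s$-dense with probability at most $e\gamma/\beta\le1/(4L)$.

With conditional probability at least $1/4$, the time $u$ is therefore calm and dense at no scale. Summing over $u$ gives
$$\tfrac14\,\pi(W_{\rm bad})\le3\eta\,\mathbb E\ell=3\eta\,\pi(W).$$
Since $W$ is balanced, $|W_{\rm bad}|\le24\eta|W|$. □
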